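# LEARNING ACROSS EXTENSIVE-FORM GAMES: TWO MODELS OF BACKWARD AND FORWARD INDUCTION WITHOUT EXPERIMENTATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Predictions in extensive-form games depend on what players expect after events that never occur. A player who repeats a single game and observes only the path of play gathers no evidence about such events. Learning may therefore stop at a self-confirming equilibrium (Fudenberg and Kreps, 1995). Fudenberg and Kreps (1994) showed that non-Nash steady states can be excluded if players experiment forever, and they judged the required assumptions too strong. To obtain subgame perfection they needed still more experimentation. They ended by raising, without analysis, a different possibility: players might infer what happens off the path from other situations in which it is on the path.

This paper develops that possibility. The tree is fixed, but payoffs vary from date to date. Players pursue their immediate payoffs, never experiment, and make no use of their rivals' rationality. They predict play from their experience of similar games. We give two models in which this suffices for backward or forward induction.

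The first model concerns finite games of perfect information. Chance moves are allowed, and a player may move many times. The games played are dense in a family in which the cost of each action can take any value. Players are asymptotically myopic at every node, and their beliefs are *local*, as they are if each predicts a rival's move from the nearest precedents. *With probability one, play converges to the backward-induction path near every game without ties, apart from countably many* (Proposition 4.1).

Local beliefs are not enough when some moves are hidden. The second model covers every finite tree with perfect recall, under more specific assumptions. Players file their experience in overlapping categories, one of which contains enough variety of payoffs that every action is sometimes taken. They forget at random, and any best reply to a conjecture supported by their records has some chance of being used. *When the categories form a hierarchy, each level performs exactly one round of deletion of actions that are never best replies* (Proposition 6.1). In a category preceded by enough levels with the same game, the outcomes that recur are exactly those that survive iterated deletion, an action-by-action form of Pearce's (1984) extensive-form rationalizability. Below the top category, play can settle on a pure outcome only if it is a Nash outcome. If all categories but one contain the same game, any connected pattern of overlaps will do in place of a hierarchy (Proposition 6.2).

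Neither result assumes that play converges or restricts initial beliefs. Nor does either work by making off-path beliefs correct. In both proofs, behavior that rests on a mistaken belief spreads to similar games, and it cannot stop spreading before it reaches a game in which the belief is tested.

The literature since Fudenberg and Kreps has mostly derived experiments from patience. Patient, long-lived agents reach Nash equilibrium (Fudenberg and Levine, 1993; Fudenberg and He, 2026a), but they can retain superstitions that defeat backward induction (Fudenberg and Levine, 2006). Fudenberg and He (2026b) obtain the subgame-perfect outcome in perfect-information games without ties when patience and lifetimes grow in balance and nobody moves twice. They also show that this can fail with repeated moves. Clark, Fudenberg, and He (2022) show that optimal experiments can defeat forward induction, and they note that the concept lacks a theory of how the beliefs arise. In these papers the agents meet only one game. Variation in the game is what lets us dispense with patience, allow repeated moves, and obtain forward induction of every order. Other dynamic accounts of induction rely on mutation or exploration (Nöldeke and Samuelson, 1993; Hart, 2002; Jehiel and Samet, 2005).

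Learning by similarity has been studied by Gilboa and Schmeidler (1995), Li Calzi (1995), and Mengel (2012). Jehiel (2005) shows that coarse analogies can lead away from backward induction. Our closest predecessor is Steiner and Stewart (2008). They show that similarity spreads actions from games where those actions are dominant, much as in Carlsson and van Damme (1993), and we borrow this idea. Their games are in strategic form, so the problem of missing off-path data does not arise. Bastani, Bayati, and Khosravi (2021) show that varying contexts can replace exploration in one-person linear bandit problems.

## 2. Preliminaries

### 2.1. The stage games

Fix a finite tree $G$ with $I$ players and perfect recall. Its terminal nodes form the set $Z$. Nature may move anywhere, with strictly positive probabilities that all players know. Each information set $h$ has a set $A(h)$ of at least two actions. These sets are disjoint, and their union $A$ is nonempty. A *game* is a payoff vector $u=(u^1,\dots,u^I)\in\mathbb R^{I\times Z}$. For a lottery $\ell$ on $Z$, we write $u^i(\ell)$ for player $i$'s expected payoff.

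At each date $t=1,2,\dots$, a game $u_t$ is announced. The players choose pure strategies, perhaps at random. Nature's moves are drawn afresh, and everyone observes the terminal node.

We use the conditional Borel–Cantelli lemma (Durrett, 1991): if events $D_t$ are adapted to a filtration $\{\mathcal F_t\}$, then almost surely they occur infinitely often if and only if $\sum_t\mathbf P(D_{t+1}\mid\mathcal F_t)=\infty$.

### 2.2. Conjectures and best replies

A *conjecture* of player $i$ is a pair $(\beta,\mu)$. Here $\beta$ is a profile of behavior strategies for his rivals, and $\mu(h)$ is a distribution on the nodes of each of his own information sets $h$.

He uses $\mu$ only when surprised. His assessment $\nu(h)$ is obtained by Bayes' rule from $\beta$, Nature's probabilities, and his assessment and action at his preceding information set. If there is no preceding information set, he starts from the root. If this calculation gives $h$ probability zero, then $\nu(h)=\mu(h)$.

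The value of an action $a\in A(h)$ is defined recursively by

$$Q(a)=\sum_z \Pr(z\mid a)\,u^i(z)+\sum_{h'}\Pr(h'\mid a)\max_{a'\in A(h')}Q(a'). \tag{2.1}$$

The probabilities are computed from $\nu(h)$, $a$, $\beta$, and Nature's moves. The first is the probability that play ends at $z$ before $i$ moves again. The second is the probability that his next move is at $h'$.

An action is *optimal* if it maximizes $Q$ at its information set. A *best reply* is a pure strategy that takes only optimal actions. In particular, it maximizes ex ante payoff against $\beta$. A conjecture *rationalizes* $a$ if $a$ and all of the player's own actions leading to it are optimal.

## 3. Inference from nearby games

In this section and the next, the tree has perfect information unless we say otherwise. A conjecture then reduces to $\beta$, and we write $\beta^i_t$ for that of player $i$ at date $t$.

### 3.1. The family of games

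For an action $a$, let $e_a\in\mathbb R^{I\times Z}$ pay one unit to the player who takes $a$ at every terminal node following $a$. Its other entries are zero.

**Definition.** *A **rich family** is an affine subspace $\mathcal U$ of $\mathbb R^{I\times Z}$ such that $u+\lambda e_a\in\mathcal U$ for all $u\in\mathcal U$, $a\in A$, and $\lambda\in\mathbb R$.*

The set of all games is rich. So is the set obtained from one game by attaching an arbitrary cost or subsidy to each action. Every rich family has dimension at least two. Neighborhoods and Lebesgue measure are taken relative to $\mathcal U$.

A game has a *tie* at a decision node $x$ if the mover is indifferent between two lotteries that start with different actions at $x$ and continue with pure strategies. Subsidizing one of the two actions breaks the tie, so the games with ties lie in finitely many hyperplanes of $\mathcal U$. A game without ties has a unique backward-induction profile, which it shares with all nearby games.

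### 3.2. Beliefs and behavior

Fix an infinite history. A node $v$ *recurs at* $p\in\mathcal U$ if, for every neighborhood $O$ of $p$, there are infinitely many dates at which $u_t\in O$ and $v$ is reached. Let $V(p)$ be the set of such nodes. An action recurs at $p$ if the node to which it leads does.

**Definition.** *Player $i$'s beliefs are **local** along the history if the following holds for all $p$ outside some countable set. If a rival's node recurs at $p$ and an action $a$ at that node does not, then $p$ has a neighborhood $O$ such that $\beta^i_t(a)\to0$ along the dates with $u_t\in O$.*

Thus a player who keeps seeing a rival decline an action in games near $p$ comes to expect the same throughout some neighborhood of $p$. The neighborhood may be arbitrarily small. The definition places no restriction on beliefs at nodes that do not recur, or on the relative weights of actions that do.

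**Definition.** *Behavior is **asymptotically myopic** if there are numbers $\epsilon_t\to0$ such that, at each of his nodes, each player's date-$t$ strategy takes an action whose value under $u^i_t$ and $\beta^i_t$ is within $\epsilon_t$ of the maximum.*

This is the ex post criterion of Fudenberg and Kreps (1994, Section 5.2), with no allowance for experiments.

The leading example of local beliefs is the *nearest-neighbor rule*. A player fixes an integer $k\ge1$ and a metric that gives $\mathcal U$ its usual topology. At each rival's node $x$, he predicts the empirical frequencies from the $k$ past games closest to $u_t$ in which $x$ was reached. Until he has $k$ such precedents, he may predict anything. Different players may use different metrics and different $k$.

**Proposition 3.1.** *Nearest-neighbor beliefs are local along every history.*

*Proof.* Take $p\notin\{u_1,u_2,\dots\}$. Suppose that $x$ recurs at $p$ and its action $a$ does not. For some $r>0$, the action $a$ is never taken in a game within distance $3r$ of $p$. From some date on, there are $k$ precedents for $x$ within distance $r$ of $p$. When $u_t$ is within $r$ of $p$, these are closer to $u_t$ than any game in which $a$ was taken. Hence $\beta^i_t(a)=0$. ∎

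## 4. Convergence to backward induction

**Proposition 4.1.** *Let $G$ have perfect information, and let $\mathcal U$ be a rich family. Suppose that, with probability one, $\{u_t\}$ is a dense sequence in $\mathcal U$, all beliefs are local, and behavior is asymptotically myopic. Then with probability one:*

*(a) There is a countable set $E$ such that every $u\in\mathcal U\setminus E$ without ties has a neighborhood $O$ with the following property. At all but finitely many dates with $u_t\in O$, every action taken is the backward-induction action of $u_t$.*

*(b) If the games are drawn independently from a positive density on $\mathcal U$, the fraction of dates at which play leaves the backward-induction path tends to zero.*

### 4.1. Where two patterns of play meet

Call a node *planned* at date $t$ if the pure strategies chosen at that date lead to it with positive probability. That probability is then bounded away from zero. Apply the Borel–Cantelli lemma to each node and each member $O$ of a countable base for $\mathcal U$. Almost surely, a node that is planned at infinitely many dates with $u_t\in O$ is reached at infinitely many of them.

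Fix a history with this property that satisfies the hypotheses of the proposition. Let $E$ be the union of the players' exceptional countable sets. Since the tree is finite and the games are dense, we have two facts.

**(F1)** Every $p$ has an open neighborhood $O$ such that, at all sufficiently late dates with $u_t\in O$, every planned node lies in $V(p)$. In particular, $V(q)\subseteq V(p)$ for $q\in O$.

**(F2)** The set $V(p)$ contains the root and the predecessors of its members. It contains every immediate successor of each of its chance nodes, and at least one immediate successor of each of its decision nodes.

Say that $v$ is *settled at* $p$ if $v\in V(p)$ and every decision node of $V(p)$ at or after $v$ has just one recurring action. Following those actions from $v$ gives a lottery on $Z$, which we call the lottery of $v$ at $p$. From (F2) we obtain a third fact.

**(F3)** If $v$ is settled at $p$ and $v\in V(q)\subseteq V(p)$, then $v$ is settled at $q$ with the same lottery.

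From now on, "successor" means immediate successor.

**Lemma 4.1.** *Let $p\notin E$, and let $y$ and $y'$ be successors of a node of player $i$. Suppose both are settled at $p$, with lotteries $\ell$ and $\ell'$. Then $p$ has a neighborhood $O$ such that*

$$q^i(\ell')\ge q^i(\ell)\quad\text{for every } q\in O \text{ with } y'\in V(q). \tag{4.1}$$

*In particular, $p^i(\ell)=p^i(\ell')$.*

*Proof.* Choose an open $O$ that satisfies (F1) and also serves in the definition of local beliefs for each of the finitely many actions concerned. Take $q\in O$ with $y'\in V(q)$. There is a sequence of dates along which $u_t\to q$ and $y'$ is reached. Write $Q_t(y)$ and $Q_t(y')$ for the values of the actions leading to these nodes.

Consider any rival's node in $V(p)$ at or after $y$ or $y'$. Along the sequence, $i$'s conjecture there converges to the recurring action. Since $i$ could go to $y$ and then take his own recurring actions,

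$$\liminf Q_t(y)\ge q^i(\ell).$$

Late in the sequence, $y'$ is planned and all planned nodes lie in $V(p)$. The strategies in use therefore prescribe the recurring action at every decision node of $V(p)$ at or after $y'$. So the payoff that $i$ expects from his own strategy, starting at $y'$, converges to $q^i(\ell')$. That payoff differs from $Q_t(y')$ by at most $\epsilon_t$ times the depth of the tree. Hence $Q_t(y')\to q^i(\ell')$.

He chose $y'$, so $Q_t(y')\ge Q_t(y)-\epsilon_t$, and (4.1) follows. For the last assertion, put $q=p$ and exchange the two nodes. ∎

**Lemma 4.2.** *If $p\notin E$, $v\in V(p)$, and $p$ has no ties at or after $v$, then $v$ is settled at $p$.*

*Proof.* Otherwise, take a last decision node at or after $v$ that has two recurring actions. The nodes to which they lead are settled. By Lemma 4.1 the mover is indifferent between their lotteries, which is a tie. ∎

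### 4.2. Proof of Proposition 4.1

Say that $p$ *forces* $v$ if, at every decision node before $v$, the mover gets strictly more from each terminal node following the action toward $v$ than from any terminal node following another action there. At late dates, $v$ is then planned in all games near $p$. Hence $v\in V(p)$.

We prove the following by induction from the end of the tree.

*Claim. If $p\notin E$ forces $v$ and has no ties at or after $v$, then $v$ is settled at $p$, and its lottery is the backward-induction lottery $\ell^*_v$.*

The claim is trivial for terminal nodes. For a chance node it follows from the claim for its successors, all of which are forced. So let $v=x$ be a decision node of player $i$. By Lemma 4.2, $x$ is settled at $p$.

We will move along rays $p_\lambda=p+\lambda e_a$, $\lambda\ge0$, where $a$ is an action at $x$. For any one such action we may assume that the ray misses $E$. Indeed, the lines through $E$ in direction $e_a$ form a null set, because $\dim\mathcal U\ge2$. A small change in $p$ preserves forcing, the absence of ties, and the backward-induction actions from $x$ on. By (F1) and (F3), it also preserves the lottery of $x$.

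Along such a ray, $x$ remains forced, since payoffs rise only after $x$. Within the subgame at each successor of $x$, payoffs change only by constants. These subgames therefore keep their backward-induction lotteries and have no ties. By Lemma 4.2, every successor of $x$ that recurs at $p_\lambda$ is settled there. It follows from (F1) and (F3) that, for any successor $y$ and lottery $\ell$, the set

$$\Lambda(y,\ell)=\{\lambda\ge0:\ y \text{ is settled at } p_\lambda \text{ with lottery } \ell\}$$

is closed.

*Step 1: Play after the action taken at $x$ follows backward induction.* Let $y$ be the successor that recurs at $p$, with lottery $\ell$. Use the ray that subsidizes the action leading to $y$. Then $0\in\Lambda(y,\ell)$.

Suppose $\lambda\in\Lambda(y,\ell)$, and let $\lambda'>\lambda$ be close to $\lambda$. Then $V(p_{\lambda'})\subseteq V(p_\lambda)$. Some successor $y'$ recurs at $p_{\lambda'}$, because $x$ is forced. Suppose $y'\ne y$, and let $\ell'$ be its lottery at $p_\lambda$. Lemma 4.1, applied at $p_\lambda$, gives

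$$p^i_\lambda(\ell')=p^i_\lambda(\ell)\qquad\text{and}\qquad p^i_{\lambda'}(\ell')\ge p^i_{\lambda'}(\ell).$$

This is impossible, since the larger subsidy raises the payoff from $\ell$ and leaves that from $\ell'$ unchanged. So $y'=y$, and $\lambda'\in\Lambda(y,\ell)$ by (F3).

The closed set $\Lambda(y,\ell)$ thus contains zero and extends to the right of each of its points. It is therefore all of $[0,\infty)$. For large $\lambda$, the game $p_\lambda$ forces $y$, and the induction hypothesis gives $\ell=\ell^*_y$. This conclusion holds at every game that satisfies the hypotheses of the claim for $x$.

*Step 2: The action taken at $x$ is the backward-induction action.* Let $y^*$ be the backward-induction successor of $x$ in the game $p$. Now use the ray that subsidizes the action leading to $y^*$, and put $\Lambda=\Lambda(y^*,\ell^*_{y^*})$. By the induction hypothesis, $\Lambda$ contains all large $\lambda$. We show that it is open in $[0,\infty)$.

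Take $\lambda\in\Lambda$ and $\lambda'\ne\lambda$ close to it. Only finitely many points of the ray have a tie at $x$, so $p_{\lambda'}$ has none. By Step 1, the successor $y'$ that recurs at $p_{\lambda'}$ has lottery $\ell^*_{y'}$. By (F1) and (F3), it recurs with the same lottery at $p_\lambda$. If $y'\ne y^*$, Lemma 4.1 makes $i$ indifferent at $p_\lambda$ between $\ell^*_{y'}$ and $\ell^*_{y^*}$. But he strictly prefers the latter even without a subsidy. Hence $y'=y^*$, and $\lambda'\in\Lambda$.

Being nonempty, open, and closed, $\Lambda$ is all of $[0,\infty)$. It contains zero, which proves the claim.

Every game forces the root. So if $u\notin E$ has no ties, $V(u)$ consists of the nodes reached with positive probability under backward induction. Part (a) follows from (F1), since nearby games have the same backward-induction profile.

For (b), the open neighborhoods supplied by (a) cover almost all of $\mathcal U$. Given $\epsilon>0$, finitely many of them have a union $O$ of probability greater than $1-\epsilon$. Play leaves the backward-induction path only finitely often in $O$. Almost surely the empirical distribution of the games converges weakly to their law, and then the lower limit of the fraction of dates in the open set $O$ is at least $1-\epsilon$. ∎

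We add two remarks.

(1) The games that force a node may be very rare and very far from $u$. No player at $u$ need regard them as similar to his own game. Their influence passes through the games in between.

(2) Step 1 is what removes a superstition. In Figure 1 of Fudenberg and Kreps (1994), the second player moves so rarely that she has no reason to test her belief about the third. Here nobody needs a reason to test a belief.

### 4.3. Hidden moves

The conclusion can fail without perfect information. Extend the definition of local beliefs by reading "information set" for "rival's node," and impose the corresponding condition on assessments.

**Example 4.1.** Player 1 chooses Top, Middle, or Down. After Top or Middle, player 2 chooses Left or Right without knowing which was played. Both receive 1 from Top–Left, 3 from Middle–Right, and 0 from the other two pairs. After Down, player 3 chooses Good, which gives 2 to player 1 and 1 to himself, or Bad. All other payoffs are zero. Top–Left is not a subgame-perfect outcome.

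Take two small concentric open balls $O_1\subset O_2$ about this game, and any dense sequence of games. Let the players use nearest-neighbor rules, with two exceptions. In $O_1$, player 1 expects Left and Bad, and player 2 expects Top. In $O_2\setminus O_1$, player 1 expects Right, and player 2 expects Middle.

Then Top–Left is played forever in $O_1$, and Middle–Right in $O_2\setminus O_1$. These beliefs are local. The expectation of Bad concerns a node that is never reached in $O_2$. Each other exception predicts something that recurs at every point in the closure of the set where it is used.

The mistake about player 3 survives because it is surrounded by a second convention that does not test it either. To handle general trees, we will assume that players sometimes act on any precedent they remember, so that two conventions cannot hold each other at a fixed boundary.

## 5. Pruning the tree

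We first describe the outcomes that will emerge. The tree $G$ is again arbitrary.

For $B\subseteq A$, let $\langle B\rangle$ be the set of nodes whose paths use only chance moves and actions in $B$. It is a *subtree* if every information set that it meets has an action in $B$. A subtree $T$ is itself a game tree with perfect recall, with information sets $h\cap T$. Write $A(T)$ for the actions that occur in it. If $T=\langle B\rangle$ meets $h$, then $A(T)$ and $B$ agree at $h$.

**Definition.** *For a subtree $S$ and a game $u$, let $B_u(S)$ be the set of actions that some conjecture rationalizes when $S$ is regarded as the whole tree. For a nonempty set $U$ of games, the **pruning** of $S$ is*

$$P_U(S)=\Big\langle\,\bigcup_{u\in U}B_u(S)\Big\rangle .$$

*Write $P_u$ for $P_{\{u\}}$. The **forward-induction tree** $F(u)$ is the limit of the decreasing sequence $G,\ P_u(G),\ P_u^2(G),\dots$*

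The set $P_U(S)$ is a subtree, because a conjecture that rationalizes an action also rationalizes some action at each of the player's next information sets. Each strict pruning removes an action, so at most $|A|$ rounds are needed.

After each round, a player who reaches an information set must explain his arrival by actions that have survived. This is the logic of Pearce (1984) and Shimoji and Watson (1998). They delete strategies, whereas we delete actions and let the survivors be combined freely, as suits players who observe only paths. We do not claim that the two procedures always agree.

Call a subtree $T\subseteq S$ a *partial pruning* of $S$ for $u$ if $A(T)$ contains every action of $B_u(S)$ at the information sets that $T$ meets. For instance, $P_U(S)$ is a partial pruning for every $u\in U$.

**Proposition 5.1.** *(a) If $T$ is a partial pruning of $S$ for $u$, then iterating $P_u$ from $T$ and from $S$ gives the same limit.*

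*(b) Every Nash outcome of the game restricted to $F(u)$ is a Nash outcome of $u$.*

*(c) If $G$ has perfect information and $u$ has no ties, then $F(u)$ consists of the nodes reached with positive probability under backward induction.*

Part (a) is proved by a familiar interleaving argument; compare Apt (2011) and Chen and Micali (2013). Part (c) is the counterpart of a result of Reny (1992) and Battigalli (1997).

The proof uses a lemma that is also the key to the next section. Let $T\subseteq S$ be subtrees. A conjecture in $S$ *respects* $T$ if, at each information set met by $T$, it puts probability only on actions or nodes of $T$. It then restricts to a conjecture in $T$.

**Lemma 5.1.** *Suppose that a conjecture of player $i$ in $S$ respects $T$, and that every action it rationalizes at an information set met by $T$ belongs to $A(T)$. Then, at those information sets, the conjecture and its restriction to $T$ rationalize the same actions.*

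*Proof.* If $T$ meets an information set of $i$, it contains his earlier actions leading there. Working forward through his information sets, we see that his assessment at each set met by $T$ is carried by $T$ and is the same in the two trees. For $a\in A(T)$, the probabilities in (2.1) are therefore the same in the two trees. They are positive only for terminal nodes in $T$ and information sets met by $T$.

Let $Q_S$ and $Q_T$ be the two value functions. Backward induction in (2.1) gives $Q_T(a)\le Q_S(a)$ for each of his actions in $A(T)$. It also gives equality if $a$ is rationalized in $S$. For then, at each next information set that has positive probability, the actions optimal in $S$ are rationalized, and so are available in $T$.

Now work forward again, and consider an information set $h$ met by $T$. The player's preceding action, if there is one, is rationalized in both trees or in neither. If in neither, no action at $h$ is rationalized in either tree. Otherwise, the actions optimal at $h$ in $S$ lie in $A(T)$ and keep their values, while every other action in $A(T)\cap A(h)$ has a strictly smaller value. So the optimal actions coincide. ∎

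*Proof of Proposition 5.1.* (a) Induction along paths gives $P_u(S)\subseteq T$. Any conjecture in $T$ extends to a conjecture in $S$ that respects $T$, and Lemma 5.1 applies to the extension. Hence $B_u(T)\subseteq B_u(S)$, and $P_u(S)$ is a partial pruning of $T$. Repeating the argument gives

$$S\supseteq T\supseteq P_u(S)\supseteq P_u(T)\supseteq P_u^2(S)\supseteq\cdots,$$

so the two limits coincide.

(b) Extend a Nash equilibrium of $P_u(S)$ arbitrarily to $S$. A best reply in $S$ to the rivals' strategies takes only rationalized actions in the course of play, so play stays in $P_u(S)$. It cannot improve on the equilibrium payoff. The extension is thus a Nash equilibrium of $S$ with the same outcome. Apply this repeatedly, from $F(u)$ back to $G$.

(c) Starting from $G$, repeatedly take a last node that still has several actions, and delete all but its backward-induction action. Only backward-induction actions remain after that node, so the deleted actions are not optimal for any conjecture. Each step is therefore a partial pruning. The process ends with the backward-induction paths, which $P_u$ leaves unchanged. Apply (a). ∎

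## 6. Categories and forward induction

### 6.1. The model

The players sort games into finitely many *categories*, arranged as a rooted tree. The top category is $C_0$. The parent of $C$ is $C^-$, with $C_0^-=C_0$. Category $C$ has a finite nonempty set of games $U_C=\prod_iU^i_C$, and $U_C\subseteq U_{C^-}$.

Positive affine changes in payoffs do not affect best replies, so we identify games that differ only in that way. A child may thus be a narrower class of games than its parent, or the same games played for higher stakes.

We assume that $C_0$ is *rich*: for each action of each player $i$, there is a payoff function in $U^i_{C_0}$ under which every conjecture rationalizes it. A payoff of one for that action and for each of his actions leading to it will do. As in Fudenberg, Kreps, and Levine (1988), unusual actions then originate in unusual payoffs.

For each category $C$ and information set $h$, player $i$ keeps a *record* $R^i_C(h)$. This is a nonempty set of *moves* $(x,a)$ with $x\in h$ and $a\in A(h)$. Initial records are arbitrary and may differ across players. A conjecture is *supported by* $R^i_C$ if it puts probability only on recorded actions at rivals' information sets, and if $\mu$ puts probability only on recorded nodes at his own. The array $R$ of all records is the *state*.

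A *transition* from $R$ consists of three things:

(1) An *occasion* $(C,u)$, with $u\in U_C$.

(2) A terminal node that has positive probability when each player $i$ uses some best reply, under $u^i$, to some conjecture supported by $R^i_C$ or by $R^i_{C^-}$.

(3) A new state. At each information set on the path, each player's records for $C$ and $C^-$ receive the move just observed and keep some subset of their old entries. All other records are unchanged.

**Definition.** *Learning is **responsive** if there is an $\eta>0$ such that, at every date and after every history, a transition from the current state occurs, and each such transition has probability at least $\eta$.*

For example, let the occasions be drawn independently from a fixed distribution with full support. Let each player toss a coin to choose one of his two records, and then choose uniformly among the best replies to conjectures it supports. Let each old entry in a revised record be forgotten independently, with a fixed probability in $(0,1)$.

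Assumptions of this kind appear in Young (1993) and Hurkens (1995). Every action taken is optimal against a conjecture drawn from the player's records, so none is an experiment.

### 6.2. The outcomes that recur

Define subtrees by

$$S_{C_0}=G,\qquad S_C=P_{U_C}(S_{C^-})\quad\text{for }C\ne C_0 .$$

**Proposition 6.1.** *Suppose that the categories form a hierarchy as above, $C_0$ is rich, and learning is responsive. Then with probability one, from any initial state, the following holds for every $C\ne C_0$ and $u\in U_C$. The terminal nodes that occur infinitely often on the occasion $(C,u)$ are exactly those of $P_u(S_{C^-})$.*

In strategic form, adaptive learning eliminates dominated actions round by round (Milgrom and Roberts, 1991). That argument is not available here. Once an information set stops being reached, its records stop changing, and nothing guarantees that they are sensible. We therefore begin at the bottom of the hierarchy and show that whatever recurs in a category must recur in its parent.

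*Proof.* Let $\mathcal R$ be the set of states visited infinitely often. By the Borel–Cantelli lemma, almost surely every transition from a state in $\mathcal R$ occurs infinitely often. So $\mathcal R$ is closed under transitions, and each of its states can be reached from every other.

*Step 1: A largest state.* Start in $\mathcal R$, and make transitions in which nothing is forgotten for as long as some transition adds an entry. This ends at a state $\bar R\in\mathcal R$ that is *saturated*: no transition adds an entry.

Smaller records support fewer conjectures, and hence allow fewer paths. Every state reachable from $\bar R$ is therefore contained in $\bar R$, record by record, and this includes every state in $\mathcal R$. Consequently, the paths that occur infinitely often on an occasion are exactly those possible on that occasion at $\bar R$.

Let $A_u(C)$ be the set of actions that are rationalized in $G$, under $u$, by a conjecture supported by the acting player's record for $C$ in $\bar R$. Put $A_U(C)=\bigcup_{u\in U}A_u(C)$. The paths possible at $\bar R$ on the occasions of category $C$ form the subtree

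$$W_C=\big\langle A_{U_C}(C)\cup A_{U_C}(C^-)\big\rangle. \tag{6.1}$$

Indeed, every action on a possible path is rationalized. Conversely, take a path in (6.1). Each player's last action on it is rationalized by some payoff function and supported conjecture, and these make all his earlier actions on it optimal. The players may consult different categories, and their payoff functions can be combined because $U_C$ is a product. So the path is possible. Since $C_0$ is rich, $W_{C_0}=G$.

*Step 2: Records that are still being revised have no stale entries.* The records for $C$ are revised on the occasions of $C$ and of its children. Suppose $h$ is met by $W_D$, where $D$ is $C$ or a child of $C$. We claim that $\bar R^i_C(h)$ consists exactly of the moves at $h$ that occur in $W_C$ or in the tree of some child.

It contains these moves by saturation. If it contained another, some transition through $h$ could erase that entry. No later transition could restore it, since all later states are contained in $\bar R$. But $\bar R$ can be reached from every state in $\mathcal R$, a contradiction.

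*Step 3: From children to parents.* We prove three statements by induction, starting with the categories that have no children. For every $u\in U_C$:

(i) At the information sets met by $W_C$, the sets $A_u(C)$ and $B_u(W_C)$ agree.

(ii) At those information sets, $A_u(C)\subseteq A_u(C^-)$.

(iii) $W_C=\langle A_{U_C}(C^-)\rangle\subseteq W_{C^-}$.

Suppose they hold for the children of $C$. By (iii) for the children and Step 2, at every information set met by $W_C$ the record $\bar R^i_C$ consists exactly of the moves of $W_C$. Hence every conjecture supported by $\bar R^i_C$ respects $W_C$. Also, every conjecture in $W_C$ extends to one supported by $\bar R^i_C$: at the remaining information sets, use any recorded entries.

By (6.1), any action that such a conjecture rationalizes under $u$, at an information set met by $W_C$, belongs to $A(W_C)$. Lemma 5.1, with $S=G$ and $T=W_C$, now gives (i).

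By saturation, $\bar R^i_{C^-}$ also contains the moves of $W_C$. So every conjecture in $W_C$ extends to one that is supported by $\bar R^i_{C^-}$ and respects $W_C$. By (6.1), Lemma 5.1 applies to this extension as well. Thus $B_u(W_C)\subseteq A_u(C^-)$, which with (i) gives (ii).

By (ii), the first set in (6.1) is redundant. Since $U_C\subseteq U_{C^-}$, we obtain (iii).

*Step 4: From parents to children.* Let $C\ne C_0$. Statement (iii) for $C$ and statement (i) for $C^-$ give

$$W_C=\langle A_{U_C}(C^-)\rangle=P_{U_C}(W_{C^-}).$$

Since $W_{C_0}=G$, it follows that $W_C=S_C$ for all $C$.

Finally, the paths possible on the particular occasion $(C,u)$ form $\langle A_u(C)\cup A_u(C^-)\rangle$, which lies in $W_C$. By (ii) this tree is $\langle A_u(C^-)\rangle$. By (i) for $C^-$, it is $P_u(S_{C^-})$. ∎

**Corollary 6.1.** *Under the hypotheses of Proposition 6.1, the following hold with probability one for $C\ne C_0$ and $u\in U_C$.*

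*(a) Every terminal node of $F(u)$ occurs infinitely often on the occasion $(C,u)$.*

*(b) No other terminal node does, if $C$ is the last of $|A|$ consecutive categories below $C_0$ whose only game is $u$.*

*(c) If the paths that occur infinitely often on $(C,u)$ are those of a single pure strategy profile, then its outcome is a Nash outcome of $u$.*

*Proof.* The game $u$ belongs to every ancestor of $C$. So the trees of these ancestors, and then $P_u(S_{C^-})$, are obtained from $G$ by successive partial prunings for $u$. By Proposition 5.1(a), iterating $P_u$ from any of them leads to $F(u)$. This gives (a). It gives (b) because $|A|$ rounds suffice.

In (c), the tree $P_u(S_{C^-})$ has one action at each information set that it meets. It cannot be pruned further, so it equals $F(u)$. Apply Proposition 5.1(b). ∎

Part (c) excludes pure self-confirming outcomes that are not Nash, although the players' records at unreached information sets may disagree forever.

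**Example 6.1.** The following game is from Clark, Fudenberg, and He (2022). Player 1 may choose Out, which gives both players zero. Otherwise he chooses $\mathrm{In}_1$ or $\mathrm{In}_2$, and player 2 responds without knowing which.

| | L | R |
|---|---|---|
| $\mathrm{In}_1$ | $-1,\,-1$ | $-1,\ 1$ |
| $\mathrm{In}_2$ | $2,\ 1$ | $-5,\,-1$ |

They show that patient learners can settle on Out. The dominated action $\mathrm{In}_1$ serves as a cheap experiment, which makes R a sensible response.

Now let this be the only game in a chain of categories $C_1,C_2,\dots$ below $C_0$, representing higher and higher stakes. Pruning removes $\mathrm{In}_1$, then R, then Out. So in $C_3$ and every later category, play is eventually $(\mathrm{In}_2,\mathrm L)$ at every date. This is so even if all records initially support Out, and although no player consults $C_0$ on those occasions.

### 6.3. Other patterns of similarity

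When only one category differs in its payoffs, no hierarchy is needed. Let the categories be the vertices of any finite connected graph. The category $C_0$ is rich and has its own occasions, as before. Every other occasion corresponds to an edge $\{C,C'\}$. On it, a fixed game $u\in U_{C_0}$ is played, either record may be consulted, and both are revised.

**Proposition 6.2.** *Suppose learning on such a graph is responsive. With probability one, from any initial state, the terminal nodes that occur infinitely often on an edge $\{C,C'\}$ are exactly those of $P_u^{n+1}(G)$, where $n$ is the smaller of the distances from $C$ and $C'$ to $C_0$.*

*Proof.* Define $\mathcal R$ as before, and choose a spanning tree of shortest paths from $C_0$. Consider only the transitions on the occasions of $C_0$ and of this tree. Some nonempty subset of $\mathcal R$ is closed under these transitions and has all its states mutually reachable by them.

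The construction in the proof of Proposition 6.1 applies to this subset and yields a state $\bar R\in\mathcal R$. For a category $C$ at distance $n$, we have $W_C=P^n_u(G)$. Its records contain the moves of that tree, and (i) holds.

Take any edge, with $C$ at distance $n$ and $C'$ at distance $n$ or $n+1$. At the information sets met by $P_u^{n+1}(G)$, statement (i) shows that $A_u(C)$ agrees with $B_u(P^n_u(G))$ and that $A_u(C')$ is contained in it. The paths possible on this edge at $\bar R$ therefore form $P_u^{n+1}(G)$.

Both records already contain the moves of this tree. So $\bar R$ is saturated for the whole graph, and the conclusion follows as in Step 1. ∎

## 7. Concluding remark

The results have limits. Both models require that every action be compelling in some game that the players meet. Neither comes with a useful bound on the time to convergence, so the concern of Fudenberg and Kreps about the speed of learning remains. With hidden moves we need responsiveness, and it has a price: when $F(u)$ leaves the players several choices, all of them recur. We obtain no convergence to equilibrium in that case.

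Within these limits, the results show that a learning theory of off-path behavior need not rest on experiments. In rich families of perfect-information games, myopic players who consult their nearest precedents arrive at backward induction. In general trees, responsive learning across categories yields forward induction, with one round of reasoning for each step of analogy. The second result can be tested. Along a chain of equivalent games, long-run play should display more rounds of induction the further a game lies from situations in which anything can happen.
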